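# Principal Angles and the Value of Quantum Communication for Distributed Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantum communication is known to help in distributed least squares when the answer may be left as a quantum state. Whether it helps two machines compute the regression vector itself has remained open, because reading out $d$ coordinates appears to cancel the gain. We show that it does, by a quadratic factor. Like the principal-angle analysis of Young (2026), ours treats each direction of the pooled data separately. For a normalized design with singular values $\sigma_i$, we compute the full classical solution with $\tilde O(\sum_i1/\sigma_i)$ qubits, whereas accelerated gradient methods and direct tomography pay $\tilde O(d/\sigma_{\min})$. On instances where this sum is nearly linear in $d$, we determine both communication complexities up to logarithms: $\tilde\Theta(d)$ qubits and $\tilde\Theta(d^2)$ bits. The protocol measures a sequence of ridge estimators with increasing regularization, each centered at a noisy measurement of the previous one.

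## 1 Introduction

The communication needed to fit a linear model to data held by two machines has been studied in two settings. Classical work asks for the parameter vector (Tsitsiklis and Luo, 1987; Arjevani and Shamir, 2015; Vempala et al., 2020). In dimension $d$, with Hessian condition number $\kappa$, the standard protocols use $\tilde O(d\min\{d,\sqrt\kappa\})$ bits. Alistarh and Korhonen (2021) leave the true dependence on $\kappa$ open. Quantum work obtains large savings when the output is a state, a sample or a few statistics (Montanaro and Shao, 2024; Gilboa et al., 2024).

These savings have not carried over to the classical task. One copy of the solution state of a linear system costs $\tilde O(\sqrt\kappa)$ qubits, and tomography takes about $d$ copies. The product is the classical cost again. This leaves a basic question: *can quantum communication give a polynomial saving in the dimension when two machines split the examples and must output the fitted model?*

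We show that it can. Our accounting has a parallel in the theory of scalable oversight. Young (2026) resolves the pooled knowledge of two models into private directions, one per principal angle $\theta_i$, and adds up their contributions. Forming the $i$th private direction involves dividing by $\sin\theta_i$, which resembles our price of $1/\theta_i$ for that direction. Existing iterative protocols charge every direction the price of the smallest angle. A quantum protocol can charge each its own price.

Our main result is a protocol whose cost is the sum of the inverse singular values of the design (Theorem 6). For two subspaces this is the sum of the inverse principal angles (Corollary 7). For a square Gaussian design it is $\tilde O(d)$, compared with the previous $\tilde O(d^2)$ (Corollary 9). To make the advantage unconditional, we construct classically hard instances on which the same sum is nearly linear. This gives a tight quadratic separation (Theorem 14).

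The method also reduces the cost of reading out the solution of a quantum linear-system solver on a single machine (Proposition 15).

## 2 Spectral Framework

### 2.1 Setup and Notation

We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ and $\|\cdot\|_*$ for the Frobenius and nuclear norms, and $X^+$ for the pseudoinverse. Tildes hide factors polylogarithmic in the size and accuracy parameters.

**Definition 1 (Distributed Regression).** Alice holds $(X_A,y_A)$ and Bob holds $(X_B,y_B)$, where $X_A,X_B\in\mathbb R^{n\times d}$ and $y_A,y_B\in\mathbb R^n$ all have norm at most 1. The design $X=X_A+X_B$ has full column rank, $y=y_A+y_B$, and
$$x^*=\arg\min_x\|Xx-y\|^2 .$$
A protocol has *accuracy* $\varepsilon$ if Alice outputs a classical vector within $\varepsilon$ of $x^*$ with probability at least $2/3$. Its *cost* is the worst-case number of bits or qubits exchanged.

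An instance is *row-split* if the parties hold disjoint sets of examples. Each party can then compress its data to $d$ rows by an orthogonal transformation, so we may assume $n\le2d$.

**Definition 2 (Spectral Cost).** The *spectral cost* of $X$ is
$$S(X)=\sum_{i=1}^d\frac1{\sigma_i(X)}=\|X^+\|_* .$$

The parties know a bound $S\ge\max\{S(X),d,2\}$. In particular $\sigma_{\min}\ge1/S$.

Put $H=X^\top X$ and $F_t=t^2(H+t^2I)^{-1}$. The matrices $F_t$ are commuting positive contractions. From $\sigma^2+t^2\ge2\sigma t$ we obtain
$$\operatorname{tr}F_t\le tS/2,\qquad \|XF_t\|\le t/2. \tag{1}$$

### 2.2 Ridge Regression as State Preparation

We use one quantum algorithm as a black box (Chakraborty et al., 2019; Costa et al., 2022). Suppose a Hermitian matrix $K$ with $\|K^{-1}\|\le L$ is the top-left block of a given unitary, called a block encoding, and another unitary prepares $b/\|b\|$. Then the state proportional to $K^{-1}b$ can be prepared to trace distance $\eta$ with $L\log^{O(1)}(L/\eta)$ controlled calls to these unitaries and their inverses.

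For $g\in\mathbb R^d$ and $r\in\mathbb R^n$, define
$$e=H^{-1}(g+X^\top r),\qquad b_t=\frac{\|(H+t^2I)^{-1/2}g\|}{t}+\|(XX^\top+t^2I)^{-1/2}r\|. \tag{2}$$
The vector $e$ is the target to be recovered. The quantity $b_t$ is nonincreasing in $t$.

**Lemma 3 (Ridge States).** Suppose Alice knows $g$, $r$, a center $z\in\mathbb R^d$ and a number $\nu>0$. For $0<t\le1$ there is a real vector $(v,v',\nu)$ with
$$v=e+F_t(z-e),\qquad \|(v,v')\|\le\|F_t^{1/2}z\|+b_t,$$
whose normalized state Alice can prepare to trace distance $\eta$ at cost $t^{-1}\log^{O(1)}(2n/(t\eta))$.

*Proof.* Consider the system
$$K\begin{pmatrix}v\\v'\\\nu\end{pmatrix}=\begin{pmatrix}tz+g/t\\r\\t\nu\end{pmatrix},\qquad K=\begin{pmatrix}tI&X^\top&0\\X&-tI&0\\0&0&t\end{pmatrix}. \tag{3}$$
We have $K^2=\operatorname{diag}(H+t^2I,\;XX^\top+t^2I,\;t^2)$, so $\|K^{-1}\|\le1/t$. Applying $K^{-1}=K^{-2}K$ gives $v=(H+t^2I)^{-1}(t^2z+He)$, which is the stated formula. The norm bound follows from
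$$\|(v,v')\|^2=\|(H+t^2I)^{-1/2}(tz+g/t)\|^2+\|(XX^\top+t^2I)^{-1/2}r\|^2 .$$

Write $K=K_A+K_B$, where each summand has norm at most 2 and is known to one party. Each party dilates half of its summand to a unitary. Selecting between these unitaries with a control qubit, between two Hadamard gates, block-encodes $K/4$. A controlled call or its inverse takes one round trip of $O(\log 2n)$ qubits. Alice prepares the right-hand side locally and runs the black box. ∎

Thus $v$ is a ridge estimator centered at $z$. The known coordinate $\nu$ will fix its sign and scale.

We will use only polynomially many of these states. An inverse-polynomial $\eta$ therefore changes the law of the whole protocol by at most $1/100$ in total variation. We treat the states as exact below.

### 2.3 Readout via Noisy Snapshots

Fewer than $d$ copies do not determine a state in $d$ dimensions. They do give an estimate whose error is small in each fixed direction.

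**Lemma 4 (Snapshot).** There is an absolute constant $C_0$ with the following property. Let $(v,v',\nu)$ be real, with $\nu$ known and $\|(v,v')\|\le5\nu$. From $2N$ copies of its normalized state, Alice can compute a classical vector $v+\omega$ with
$$\mathbb E\,\omega\omega^\top\preceq\frac{C_0\nu^2}{N}\,I .$$

*Proof.* Write the state as $(\psi,\psi',\psi_0)$, and let $q=\psi_0^2\ge1/26$.

On one copy, apply a fresh Haar-random orthogonal matrix $O$ to the first block. Spread the last coordinate uniformly over $d$ new coordinates $1',\dots,d'$. Measure in the basis $(|i\rangle\pm|i'\rangle)/\sqrt2$, completed arbitrarily. Outcome $(i,\pm)$ has probability $\frac12((O\psi)_i\pm\psi_0/\sqrt d)^2$. On this outcome record $a=\pm\sqrt d\,O^\top|i\rangle$, and on other outcomes record $a=0$.

Then $\mathbb Ea=2\psi_0\psi=2qv/\nu$. For every unit vector $u$, the fourth moments of the sphere give
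$$\mathbb E\langle u,a\rangle^2=\psi_0^2+d\sum_i\mathbb E\big[(Ou)_i^2(O\psi)_i^2\big]\le\psi_0^2+3\|\psi\|^2\le3 .$$

Let $\bar a$ average $N$ such records. On the other $N$ copies, estimate $q$ by the frequency of the last coordinate. Let $\hat q$ be the larger of this frequency and $1/26$, so that $\mathbb E(\hat q-q)^2\le1/N$. Output $\nu\bar a/(2\hat q)$. Its error is
$$\omega=\frac{\nu(\bar a-\mathbb E\bar a)}{2\hat q}+\frac{q-\hat q}{\hat q}\,v .$$
Both terms have second moment $O(\nu^2/N)$ in every unit direction. ∎

By (1), the filter $F_t$ passes only about $tS$ directions. Hence about $tS$ copies give a snapshot that is accurate *after filtering*. Each copy costs about $1/t$, so the product does not depend on $t$. We can therefore double $t$ repeatedly, obtaining twice as many copies at half the price, until no filter is needed.

**Lemma 5 (Sweep).** Let $\tau\le1$ be a power of two, and put $\Phi_\tau=F_\tau F_{2\tau}\cdots F_1$. Suppose Alice knows $g$, $r$ and a positive $\nu\ge b_\tau$. For $\alpha,\delta\in(0,1)$, at cost $\tilde O(S/(\alpha\delta^2)+1/\tau)$, she can compute $z$ such that, with probability at least $1-\alpha$,
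$$\|z-(I-\Phi_\tau)e\|\le\delta\nu .$$

*Proof.* Let $J=1+\log_2(1/\tau)$. For $0\le j<J$ put $t_j=2^j\tau$ and $A_j=F_{t_j}$, and put $A_J=I$. By (1) and $d\le S$, we have $\operatorname{tr}A_{j+1}\le t_jS$ for all $j<J$.

Start from $z_0=0$. At step $j$, prepare the ridge state with scale $t_j$ and center $z_j$. Let $z_{j+1}$ be its snapshot with
$$N_j=\lceil C_0J^3t_jS/(\alpha\delta^2)\rceil .$$
The total cost is $\tilde O(\sum_jN_j/t_j)$, as claimed. The recursion $z_{j+1}=e+A_j(z_j-e)+\omega_j$ unrolls to
$$z_j=(I-A_{j-1}\cdots A_0)e+\sum_{i<j}A_{j-1}\cdots A_{i+1}\,\omega_i . \tag{4}$$

We first bound the deterministic term. In a direction with singular value $\sigma$, its multiplier is nonnegative and at most
$$\min\Big\{1,\sum_i\frac{\sigma^2}{t_i^2}\Big\}\le\min\Big\{1,\frac{4\sigma^2}{3\tau^2}\Big\}\le\frac{3\sigma^2}{\sigma^2+\tau^2}.$$
Its norm is therefore at most $3\|(I-F_\tau)e\|$. By Lemma 3 with center 0, this is at most $3\nu$.

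Call step $i$ *good* if $\|A_{i+1}^{1/2}\omega_i\|\le\delta\nu/J$. Suppose all steps before $j$ are good. After multiplying (4) by $A_j^{1/2}$, the $i$th noise term is a contraction applied to $A_{i+1}^{1/2}\omega_i$. The noise terms thus have total norm at most $\delta\nu$. For $j=J$ this is the desired conclusion.

For $j<J$ it gives $\|A_j^{1/2}z_j\|+b_{t_j}\le5\nu$. Lemma 4 then applies at step $j$, and conditionally on the past,
$$\mathbb E\|A_{j+1}^{1/2}\omega_j\|^2\le\frac{C_0\nu^2\operatorname{tr}A_{j+1}}{N_j}\le\frac{\alpha\delta^2\nu^2}{J^3}.$$
By Markov's inequality, step $j$ fails to be good with probability at most $\alpha/J$. A union bound finishes the proof. ∎

### 2.4 Main Result

**Theorem 6 (Spectral Cost Bound).** For $0<\varepsilon<1$, distributed regression can be solved to accuracy $\varepsilon$ with
$$(n+S)\log^{O(1)}(nS/\varepsilon)$$
qubits and no prior entanglement. For row-split instances the cost is $\tilde O(S)$.

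*Proof.* Suppose Alice holds $x$ and knows a bound $E\ge\|Xe^\circ\|$, where $e^\circ=x^*-x$. We describe a cycle that halves this bound.

*The cycle.* Let $\tau_0$ be the power of two in $(1/(8S),1/(4S)]$. Put $J=1+\log_2(1/\tau_0)$ and $\delta=1/(32J)$. Alice obtains $g=X^\top(y-Xx)=He^\circ$ and sets $u=0$. For $\tau=\tau_0,2\tau_0,\dots,1$ in turn, she does the following.

1. Obtain $r=-Xu$, so that the target in (2) is $e=e^\circ-u$.
2. Run a sweep from scale $\tau$ with $\nu=4E/\tau$.
3. Add the result to $u$.

She then replaces $x$ by $x+u$.

*Contraction.* A successful sweep replaces $e$ by $\Phi_\tau e+h_\tau$, where $\|h_\tau\|\le4\delta E/\tau$. We claim that after the $i$th sweep, at scale $\tau$,
$$e=f+h_\tau,\qquad \|Xf\|\le E/16+4\delta E(i-1)\le E/4. \tag{5}$$

The first sweep has $r=0$ and $b_{\tau_0}\le E/\tau_0$, so Lemma 5 applies. Since $\|\Phi_{\tau_0}\|\le\tau_0^2/\sigma_{\min}^2\le1/16$, (5) holds with $f=\Phi_{\tau_0}e^\circ$.

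Assume (5). The next sweep has $r=-Xe^\circ+Xf+Xh_\tau$. Using $\|(XX^\top+t^2I)^{-1/2}X\|\le1$, we get
$$b_{2\tau}\le\frac{E}{2\tau}+\frac{E+E/4}{2\tau}+\|h_\tau\|\le\frac{4E}{2\tau}.$$
So Lemma 5 applies again. Take the new $f$ to be $\Phi_{2\tau}(f+h_\tau)$. The filter does not increase $\|Xf\|$, and (1) gives $\|X\Phi_{2\tau}h_\tau\|\le\tau\|h_\tau\|\le4\delta E$. This proves (5).

At $\tau=1$, since $\|X\|\le2$, we conclude that $\|Xe\|\le E/4+8\delta E\le E/2$.

*Iteration.* Start with $x=0$ and $E=2$. After $\lceil\log_2(2S/\varepsilon)\rceil$ cycles we have $\|x-x^*\|\le SE\le\varepsilon$. There are polylogarithmically many sweeps, so an inverse-polylogarithmic $\alpha$ makes them all succeed with probability $0.9$. Each costs $\tilde O(S)$.

*Precision.* Alice obtains $g$ and $r$ through a constant number of classical matrix-vector exchanges. On successful runs all these vectors are polynomially bounded, and the protocol aborts otherwise. Any inverse-polynomial precision therefore costs $O(n\log(nS/\varepsilon))$ bits per exchange.

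The rounded vectors enter only the right-hand side of (3). An error of norm $\gamma$ there moves the solution by at most $\gamma/\tau_0$, while the solution has norm at least $\nu\ge\varepsilon/S$. Rounding is thus absorbed into the preparation error $\eta$. ∎

**Remark 1 (Two regimes).** Suppose $\sigma_{\max}$ is of constant order. If a constant fraction of the singular values are near $\sigma_{\min}$, then $S(X)\asymp d\sqrt\kappa$ and the theorem matches accelerated gradient descent. If $O(dt)$ singular values lie below each $t$, then $S(X)=O(d\log d)$, even though $\kappa$ may be of order $d^2$.

### 2.5 Corollaries

**Corollary 7 (Principal Angles).** Let the parties hold $k$-dimensional subspaces $V_A,V_B\subseteq\mathbb R^n$ with principal angles $\theta_1,\dots,\theta_k>0$, and let $w$ be a public unit vector. Given a bound $B\ge\sum_i1/\theta_i$, Alice can compute $\Pi_{V_A+V_B}w$ to accuracy $\varepsilon$ with $\tilde O(n+B)$ qubits.

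*Proof.* Take $X=[Q_A\;Q_B]$, where the blocks are orthonormal bases of the two subspaces, and take $y=w$. The eigenvalues of $X^\top X$ are $1\pm\cos\theta_i$. Since $1-\cos\theta=2\sin^2(\theta/2)$, we have $S(X)=\Theta(\sum_i1/\theta_i)$. Apply Theorem 6 and compute $Xx^*=\Pi_{V_A+V_B}w$ with one more exchange. ∎

The next estimate serves both for random designs and for the lower bound.

**Lemma 8.** Let $T$ be a $p\times k$ matrix of independent centered real or complex Gaussians of variance $1/m$, where $p,k\le m$ and $m\ge2$. Let $s_1^2,\dots,s_k^2$ be the eigenvalues of $T^*T$. Then
$$\mathbb E\sum_i(s_i^2+m^{-2})^{-1/2}=O\big(m\,((k-p)_++\log m)\big).$$

*Proof.* Fix $t>0$ and $j=\lceil mt\rceil+1$. If $j<p$, let $T'$ consist of the first $\min\{k,p-j\}$ columns. The inverse Wishart mean gives $\mathbb E\|(T')^+\|_F^2\le m^2/(j-1)$. At most $t^2\|(T')^+\|_F^2$ singular values of $T'$ are at most $t$. By interlacing,
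$$\mathbb E\,\#\{i:s_i\le t\}\le(k-p)_++2+2mt .$$
This bound is immediate if $j\ge p$. Sum over the dyadic scales between $1/m$ and 1. Singular values above 1 contribute at most $m$. ∎

**Corollary 9 (Random Design).** Let $X=G/3$, where $G$ is $d\times d$ with independent $N(0,1/d)$ entries, and split its rows in any way. For large $d$, with probability at least $0.9$ over $G$, regression with any admissible labels costs $\tilde O(d)$ qubits.

*Proof.* For a small constant $c$, we have $\|G\|\le3$ and $\sigma_{\min}(G)\ge c/d$ with probability $0.95$ (Edelman, 1988). Lemma 8 and Markov's inequality then give $S(X)=O(d\log d)$ with probability $0.9$. ∎

## 3 Limits of Classical Communication

A separation requires classically hard instances with small spectral cost. We encode a faint correlation between the inputs in the dimension of a subspace, and detect that dimension by one regression.

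### 3.1 Correlation as a Dimension

We use the following published results.

- **Correlation testing** (Hadar et al., 2019). Let the parties hold the two coordinates of any number of independent standard Gaussian pairs with correlation $\rho$. For any interactive $C$-bit protocol, the transcript laws satisfy $D(P_\rho\|P_0)\le\rho^2C$. Shared randomness is covered by conditioning on it.
- **Eigenvalue counts.** Let $W$ be an $m\times m$ GUE matrix with entry variance $1/m$, and let $\Psi$ be the semicircle distribution function on $[-2,2]$. Uniformly for $a\in[1/2,3/2]$, the number of eigenvalues below $a$ has mean $m\Psi(a)+O(1)$ (Götze and Tikhomirov, 2005) and variance $O(\log m)$ (Gustavsson, 2005). The expected number in any interval $I$ is $O(m|I|)$ (Aizenman et al., 2017).

Put $\ell=\ln m$. Alice and Bob receive GUE matrices $W_A,W_B$ whose corresponding real coordinates have correlation $\rho$. In the *null* case $\rho=0$, and in the *correlated* case $\rho=\ell^{16}/m$. Define
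$$M=I-(W_A+W_B)/\sqrt2,\qquad k=\lfloor m\Psi(1)\rfloor .$$
Let $P$ be the projector onto the positive eigenspace of $M$, and let $p$ be its rank.

**Lemma 10.** With probability $1-o(1)$:

1. $\|W_A\|,\|W_B\|\le3$ and $\min\{p,m-p\}\ge m/10$;
2. for every $i$, the $i$th smallest absolute eigenvalue of $M$ is at least $i/(\ell^2m)$;
3. $|k-p|\le\ell$ in the null case, and $k-p=\Theta(\ell^{16})$ in the correlated case.

*Proof.* The matrix $M$ has the law of $I-\sqrt{1+\rho}\,W$. Hence $p$ counts the eigenvalues of $W$ below $(1+\rho)^{-1/2}$. Chebyshev's inequality gives (3). Together with $\Psi(1)\approx0.80$ and the standard GUE norm bound, this gives (1).

For (2), consider the $O(\ell)$ dyadic values $t\in[1/(2\ell^2m),1]$. At each, Markov's inequality bounds the number of eigenvalues in $[-t,t]$ by $\ell^2mt/2$, except with probability $O(\ell^{-2})$. When all these bounds hold, the count is at most $\ell^2mt$ for every $t>0$. ∎

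We condition on these events from now on. Let $\mathcal Z$ be the set of $\Theta(\ell^2)$ imaginary numbers $\pm\mathrm i\exp(j/\ell)$, for integers $|j|\le10\ell^2$. Put $\beta=1/(2\pi\ell)$, and for $\zeta\in\mathcal Z$ put
$$D_\zeta=\frac{M-\zeta I}{1+|\zeta|},\qquad c_\zeta=\sqrt{\frac{|\zeta|}{1+|\zeta|}},\qquad R_\zeta=c_\zeta D_\zeta^{-1}.$$

**Lemma 11.** The matrix $\tilde P=\frac12I+\beta\sum_\zeta c_\zeta R_\zeta$ satisfies $\|\tilde P-P\|=O(m^{-8})$. Moreover, $\|D_\zeta^{-1}\|_*=O(m\ell^3)$ and $\|R_\zeta\|_F^2=O(m\ell^2)$.

*Proof.* Pair conjugate poles. At an eigenvalue $\lambda$ of $M$, the matrix $\tilde P$ takes the value
$$\frac12+\frac{\operatorname{sign}\lambda}{2\pi\ell}\sum_{|j|\le10\ell^2}\operatorname{sech}\Big(\frac j\ell-\ln|\lambda|\Big).$$
The Fourier transform of $\operatorname{sech}$ is $\pi\operatorname{sech}(\pi\omega/2)$. By Poisson summation, the sum over all integers is $\pi\ell\,(1+O(m^{-\pi^2}))$. Since $|\ln|\lambda||\le2\ell$, the omitted terms total $O(\ell m^{-8})$. This proves the first claim.

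For the others, write $a=|\zeta|$ and use Lemma 10(2):
$$\|D_\zeta^{-1}\|_*\le\sum_\lambda\Big(1+\frac1{|\lambda|}\Big)=O(m\ell^3),\qquad \|R_\zeta\|_F^2\le m+\sum_\lambda\frac{a}{\lambda^2+a^2}\le m+\frac\pi2\ell^2m .$$
The last step compares the sum with an integral. ∎

### 3.2 The Regression Instance

Draw a public $m\times k$ complex Gaussian matrix $G$ with entry variance $1/m$, and a public standard complex Gaussian vector $\xi\in\mathbb C^k$. The unknowns are $x\in\mathbb C^k$ and $u_\zeta\in\mathbb C^m$ for $\zeta\in\mathcal Z$. The design $X$ maps them to the blocks
$$r_\zeta=D_\zeta u_\zeta-c_\zeta Gx,\qquad r_0=\tfrac12Gx+\beta\sum_\zeta c_\zeta u_\zeta,\qquad r_1=x/m . \tag{6}$$
The label vector $y$ is $\xi/m$ in the last block and zero elsewhere. Bob holds the terms involving $W_B$, and Alice holds the rest. Eliminating the $u_\zeta$ gives
$$r_0-\beta\sum_\zeta R_\zeta r_\zeta=\tilde PGx . \tag{7}$$

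**Proposition 12 (Small Spectral Cost).** With probability $1-o(1)$, we have $\|G\|\le3$ and
$$S(X)\le m\ell^5\big((k-p)_++\ell\big).$$

*Proof.* The bound on $\|G\|$ is standard, and we work on that event. Put $T=PG$. Let $X'$ be obtained from $X$ by adding $(P-\tilde P)Gx$ to $r_0$. Then $\|X'-X\|=O(m^{-8})$, and for $X'$ the right side of (7) is $Tx$. Any left inverse $Y$ of $X'$ satisfies $S(X')\le\|Y\|_*$, because $(X')^+$ is $Y$ composed with an orthogonal projection.

Choose an orthonormal eigenbasis $v_i$ of $T^*T$, with eigenvalues $s_i^2$. Put $a_i=Tv_i/s_i$ if $s_i>0$, and $a_i=0$ otherwise. A left inverse is
$$x=\sum_iv_i\,\frac{s_ia_i^*\big(r_0-\beta\sum_\zeta R_\zeta r_\zeta\big)+m^{-1}v_i^*r_1}{s_i^2+m^{-2}},\qquad u_\zeta=D_\zeta^{-1}r_\zeta+R_\zeta Gx .$$
It consists of the blocks $D_\zeta^{-1}$ and one rank-one term for each $i$. Therefore
$$\|Y\|_*\le O(m\ell^5)+\sum_i\frac{\big(1+\sum_\zeta\|R_\zeta Gv_i\|^2\big)^{1/2}\big(1+\sum_\zeta\|R_\zeta^*a_i\|^2\big)^{1/2}}{(s_i^2+m^{-2})^{1/2}}. \tag{8}$$

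Fix $M$. Let $U$ act by independent Haar unitaries on the range and the kernel of $P$. Replacing $G$ by $UG$ preserves its law, its norm and $T^*T$. It replaces $Gv_i$ by $UGv_i$ and $a_i$ by $Ua_i$. For any fixed vector $b$ and any $R$ commuting with $P$,
$$\mathbb E_U\|RUb\|^2\le\frac{\|R\|_F^2\,\|b\|^2}{\min\{p,m-p\}} .$$
By Lemma 11 and Cauchy–Schwarz, each numerator in (8) has mean $O(\ell^4)$ over $U$.

In a basis of the range of $P$, the matrix $T$ is a $p\times k$ Gaussian matrix. Lemma 8 thus bounds the expectation of (8), restricted to $\|G\|\le3$, by $O(m\ell^4((k-p)_++\ell))$. By Markov's inequality, $S(X')$ is at most half the claimed bound with probability $1-o(1)$. In that case $\sigma_{\min}(X')\ge m^{-2}$ for large $m$, and Weyl's inequality gives $S(X)\le2S(X')$. ∎

**Proposition 13 (Norm Gap).** With probability $1-o(1)$, the least-squares solution has norm at most $\ell^7$ in the null case and $\Omega(\ell^8)$ in the correlated case.

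*Proof.* In the null case, Proposition 12 gives
$$\mathbb E_\xi\|X^+y\|^2\le\|X^+\|_F^2/m^2\le S(X)^2/m^2\le4\ell^{12}.$$
Markov's inequality gives the first claim.

In the correlated case, minimize the loss over the $u_\zeta$. What remains is $\langle x,Qx\rangle+m^{-2}\|x-\xi\|^2$, for a matrix $Q\succeq0$ independent of $\xi$. Its minimizer is $(I+m^2Q)^{-1}\xi$.

Choosing every $r_\zeta=0$ in (7) shows that $\langle x,Qx\rangle\le\|\tilde PGx\|^2$. On $\ker(PG)$, which has dimension at least $k-p$, this is at most $m^{-2}\|x\|^2$. Hence $Q$ has at least $k-p$ eigenvalues that are at most $m^{-2}$. The minimizer retains at least half of each component of $\xi$ along the corresponding eigenvectors. Its norm is thus $\Omega(\sqrt{k-p})=\Omega(\ell^8)$ with probability $1-o(1)$. ∎

### 3.3 Quadratic Separation

**Theorem 14 (Quantum Advantage).** Consider row-split regression in dimension $d$ with $S(X)\le d\ln^{21}d$, at any accuracy $d^{-10}\le\varepsilon\le1/5$.

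1. Its quantum communication complexity is $\tilde\Theta(d)$, with or without prior entanglement.
2. Its randomized classical communication complexity is $\tilde\Theta(d^2)$, with shared randomness and any number of rounds.

*Proof.* *Quantum bounds.* The upper bound is Theorem 6. For the lower bound, give Bob the identity design and a label vector from a $1/2$-separated set of $2^d$ points in the unit ball. Alice's output identifies the label with probability $2/3$. This requires $\Omega(d)$ qubits, even with interaction and entanglement (Nayak and Salzman, 2006).

*Classical upper bound.* Bob sends $X_B^\top X_B$ and $X_B^\top y_B$ with $O(\log d)$ bits per entry. This suffices because $\sigma_{\min}\ge1/S$.

*Classical lower bound.* We first put (6) into the required form. Separate real and imaginary parts, which doubles the dimensions and the spectral cost. Both shares of the design have norm $O(\ell)$, so divide the design and labels by a suitable multiple of $\ell$. The solution is unchanged, and the spectral cost is $O(m\ell^{22})$ in both cases.

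To obtain a row split, call the full vector of unknowns $z$ and introduce $h\in\mathbb R^n$. Give Alice the loss $\|X_Az-h-y\|^2$ and Bob the loss $\|X_Bz+h\|^2$. Minimizing their sum over $h$ leaves $\frac12\|Xz-y\|^2$, so the optimal $z$ is unchanged. The new design has the left inverse
$$(a,b)\mapsto\big(X^+(a+b),\;b-X_BX^+(a+b)\big),$$
whose nuclear norm is at most $2S(X)+n$. Dividing by $\sqrt2$ restores the normalization.

The dimension is now $\Theta(m\ell^2)$. Choose the largest $m$ for which it is at most $d$, and pad with an identity block and zero labels. With probability $1-o(1)$ the resulting instance has spectral cost $O(d\ln^{20}d)$, so it satisfies the promise.

Run a $C$-bit regression protocol on it. Alice then sends one more bit, indicating whether the $z$-part of her output has norm above $2\ell^7$. By Proposition 13, this distinguishes the two cases with probability $2/3-o(1)$ under each. Pinsker's inequality and the correlation-testing bound give
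$$C+1=\Omega(m^2/\ell^{32})=\Omega(d^2/\ln^{36}d).\qquad∎$$

## 4 Connection to the Readout Problem

The solver of Harrow et al. (2009) returns a quantum state, and the cost of converting that state to a vector is a standard objection to its use in learning (Aaronson, 2015). Optimal tomography takes $\tilde\Theta(d/\delta)$ preparations for error $\delta$ (van Apeldoorn et al., 2023). Applied to a solver, it makes $\tilde O(d/(\delta\sigma_{\min}))$ matrix queries. A single sweep avoids this product.

**Proposition 15 (Spectral Readout).** Let an invertible real matrix $X$ be given only by a block encoding. Let $y$ be known classically, along with a bound $\nu\ge\|X^{-1}y\|$. Then $\tilde O(S/\delta^2)$ queries suffice to output $X^{-1}y$ within $2\delta\nu$, with probability $2/3$.

*Proof.* A constant multiple of the matrix in (3) can be block-encoded with $O(1)$ queries. Apply Lemma 5 with $g=0$, $r=y$, $\alpha=1/4$, and the largest power of two $\tau\le\sqrt\delta/S$. Here $e=X^{-1}y$ and $b_\tau\le\|e\|\le\nu$. The remaining bias is $\|\Phi_\tau e\|\le\tau^2S^2\nu\le\delta\nu$. ∎

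At constant accuracy, the dimension is therefore multiplied by the average inverse singular value instead of the largest.

## 5 Discussion

Young (2026) uses the principal-angle spectrum to measure what two models gain by pooling their representations, and does not consider communication cost or quantum protocols. That work's direction-by-direction accounting resembles ours. Corollary 7 shows that the same spectrum bounds the cost of computing the pooled optimum. The lower bound uses the other end of that geometry, where a mismatch in dimensions forces two subspaces to intersect.

The closest protocol is that of Montanaro and Shao (2024), who run quantum linear-system solvers through distributed block encodings. Lemma 3 follows their approach. Tang et al. (2023) improve the dependence on accuracy when features are split between machines, and Gragera Garcés and Pira (2026) study quantum aggregation and comparison of gradients. To our knowledge, no earlier protocol saves a polynomial factor in $d$ for two-party row-split regression with full classical output.

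Several of our tools are borrowed. Interference with a reference state appears in the tomography of Kerenidis and Prakash (2020). Chen et al. (2025) exploit tomography errors that are small in a fixed direction to compute eigenvectors. Our outer loop is iterative refinement with a multigrid-like schedule, and alternating noisy observation with denoising recalls stochastic localization (Eldan, 2013). The new step is Lemma 5, which balances the number of copies against the price of each copy at every scale.

Published quadratic lower bounds for this problem concern exact solutions (Vempala et al., 2020) or a single round (Arjevani and Shamir, 2015); see also Ghadiri et al. (2024). They do not supply the instances of small spectral cost that our separation needs. In Section 3, the rational approximation is standard sinc quadrature (Stenger, 1993). Turning an eigenvalue count into a kernel through a matrix sign function is an idea from lattice gauge theory (Neuberger, 1998).

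## Limitations

We determine the two complexities when the spectral cost is nearly linear. For larger spectral cost we have no matching quantum lower bound, and we do not improve the worst case over all designs with a given condition number. The classical lower bound concerns our constructed instances. We do not prove it for the Gaussian designs of Corollary 9.

The protocol assumes noiseless quantum operations and a known bound on $S(X)$. It uses many rounds of short messages, so it saves bandwidth but not latency. Local computation is not counted. The logarithmic factors are large, and we have not optimized them.
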